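# Multi-time Scale Markov Decision Processes: Square-Root Loss from an Approximate Value Function When the Fast State Is Forgotten

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper improves the performance bound of Chang, Fard, Marcus and Shayman for multi-time scale Markov decision processes (MMDPs). Given a value function with error $\epsilon$ and a lower level reward with error $\kappa$, their greedy rule loses at most $(2\gamma\epsilon+\kappa)H$, where $\gamma$ is the discount factor and $H=1/(1-\gamma)$. We study rules that may use memory and randomization but, like the greedy rule, evaluate the lower level reward only at visited states. Suppose that each slow time-scale transition law is within $\ell_1$ distance $\mu$ of a known subconvex combination of $D$ known laws. For each $b\ge1$ we give such a rule that loses at most
$$\big((2+1/b)\gamma\mu\epsilon+\kappa\big)H+16\epsilon(1+\ln H)\sqrt{bDH},$$
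whatever the numbers of states and actions. When the next fast state is produced by a fixed lower level policy under a uniform ergodicity condition, $\mu$ is exponentially small in the time-scale ratio and $D$ is the number of upper level state-action pairs. We show that no rule of this class improves the coefficient $2\gamma\mu\epsilon$ or the order $\epsilon\min\{H,\sqrt{DH}\}$ in the worst case. We also give a finite-time average reward bound, assuming that the optimality equation has a solution.

**Keywords:** Markov decision process, multi-time scale, approximate value function, on-line control

## 1 Introduction

Control problems with several time-scales are usually solved approximately at every level. The fast level has too many states for exact dynamic programming, and each reward seen by the slow level is itself the value of a control problem. It is therefore important to know how much these approximations cost.

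Chang, Fard, Marcus and Shayman [4] introduced the MMDP model and answered this question in their Theorem 3.1. If the upper level value function is known within $\epsilon$ and the lower level reward within $\kappa$, the greedy upper level rule loses at most
$$\frac{2\gamma\epsilon+\kappa}{1-\gamma}. \tag{1}$$
This rule is attractive because it needs the lower level reward only at the current state. Its weakness is that it can pay for the same error at every epoch. Deeper lookahead reduces the loss but needs rewards at other states. Real-time dynamic programming corrects errors one state at a time, so its guarantee grows with the size of the fast state space.

In this paper, we use the separation of time-scales to remove this weakness. A fast process that runs for many steps tends to forget where it started, so the transition laws of the slow epochs are close to a small family of $D$ laws. We keep one correction for each law in the family and learn it along the trajectory. In (1), the error $\epsilon$ is then multiplied by essentially the distance $\mu$ to the family, at an additional cost of order $\epsilon\sqrt{D/(1-\gamma)}$ times a logarithm. The empty family gives back (1) exactly.

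The new rule is randomized and history dependent, and it must be given $\epsilon$, $\kappa$ and the family. It improves on (1) when $\mu<1$ and the effective horizon is large compared with $D$. Our lower bounds show that, among rules that see rewards only at visited states, the result is optimal up to constants and the one logarithm.

Section 2 sets up the model. Section 3 presents the rule, its discounted and average reward guarantees, and the lower bounds. Earlier work is discussed in Section 4, examples are given in Section 5, and Section 6 lists open questions.

## 2 Multi-time Scale MDP

### 2.1 Model description

We use the two time-scale model of [4]. The upper level has finite state and action spaces $I$ and $\Lambda$ and transition law $P^u$. The lower level has a finite state space $X$ and takes $T$ steps in each upper level epoch. Its optimal reward over one epoch is $R^*(x,i,\lambda)$. The initialization function $\delta'(x,i,\lambda)$ is the law of the lower level state at the start of the next epoch.

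Let $S=X\times I$. For $s=(x,i)$, define
$$p(s,\lambda)[(y,j)]=\delta'(x,i,\lambda)[y]\,P^u(j|i,\lambda).$$
For a measure $q$ and a function $F$ on $S$, write $qF=\sum_s q[s]F(s)$ and $|q|=\sum_s q[s]$. For $0<\gamma<1$, the optimal value function satisfies
$$\hat V^*(s)=\max_{\lambda}\{R^*(s,\lambda)+\gamma p(s,\lambda)\hat V^*\}.$$
As in Theorem 3.1 of [4], we are given $\hat R$ and $U$ such that, in sup-norm,
$$\|R^*-\hat R\|\le\kappa,\qquad \|\hat V^*-U\|\le\epsilon. \tag{2}$$
We take $\epsilon>0$. Also as in that theorem, the value of a rule is
$$\hat V(s_0)=E\sum_{n\ge0}\gamma^n\hat R(s_n,\lambda_n),$$
and the greedy rule maximizes $\hat R(s,\lambda)+\gamma p(s,\lambda)U$.

### 2.2 Local decision rules

Evaluating $\hat R$ at a state requires an approximate solution of lower level problems. We call a rule *local* if, at epoch $n$, its only information about the rewards is
$$\hat R(s_0,\cdot),\dots,\hat R(s_n,\cdot).$$
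It may use $p$, $U$, $\gamma$, $\epsilon$, $\kappa$, the history and independent random numbers. The greedy rule is local.

### 2.3 Reference laws

Choose probability laws $q_1,\dots,q_D$ on $S$ and weights $\omega_z(s,\lambda)\ge0$ with $\sum_z\omega_z(s,\lambda)\le1$. The rule is given these. Put $\bar q(s,\lambda)=\sum_z\omega_z(s,\lambda)q_z$ and
$$\mu^+(s,\lambda)=|(p(s,\lambda)-\bar q(s,\lambda))^+|,\qquad \mu^-(s,\lambda)=|(\bar q(s,\lambda)-p(s,\lambda))^+|.$$
Since $|\bar q|\le1$, we have $\mu^-\le\mu^+\le1$. For $b\ge1$, define
$$\mu=\max_{s,\lambda}(\mu^++\mu^-),\qquad \mu_b=\max_{s,\lambda}\big(\mu^++(1+1/b)\mu^-\big)\le\Big(1+\frac1{2b}\Big)\mu .$$
We call this a *$(D,\mu)$-description* of the MMDP. The number $\mu$ is the largest $\ell_1$ distance between $p$ and $\bar q$. If $\bar q\le p$ throughout, then $\mu_b=\mu$.

Every MMDP has the empty description, with $D=0$ and $\mu_b=1$. If $\delta'$ does not depend on $x$, there is a description with $D=|I||\Lambda|$ and $\mu=0$. Section 5 gives further cases.

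## 3 Solving MMDPs On-line

### 3.1 Correction method

In this subsection $0<\gamma\le1$. The method has parameters $G\in\mathbb R$, $\theta>0$, $L>0$ and $b\ge1$. For a *table* $c\in[0,1]^D$, define
$$\begin{aligned}
\chi_c(s,\lambda)&=\sum_z\omega_z(s,\lambda)c(z)-\mu^-(s,\lambda),\\
Q_c(s,\lambda)&=\hat R(s,\lambda)+\gamma p(s,\lambda)U-2\gamma\epsilon\chi_c(s,\lambda),\\
u_c(s)&=\frac{U(s)+G-\max_\lambda Q_c(s,\lambda)}{2\epsilon},\qquad f_c=\min\{1,\max\{0,u_c\}\}.
\end{aligned}$$
The entry $c(z)$ is meant to be a lower estimate of the mean error of $U+\epsilon$ under $q_z$, in units of $2\epsilon$. The function $f_c$ is the resulting lower estimate at each state. It is nondecreasing in $c$.

Let $\eta_r=(b+1)/(b+r)$ and $c_0=c_1=0$. Epoch $0$ consists of Step 1 only. Each epoch $n\ge1$ consists of all three steps.

**Step 1 (action).** Take an action $\lambda_n$ that maximizes $Q_{c_n}(s_n,\cdot)$.

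**Step 2 (attribution).** Let $p,\bar q,\omega_z,\mu^\pm$ refer to $(s_{n-1},\lambda_{n-1})$. Put
$$\tilde q_z[s]=q_z[s]\min\{1,p[s]/\bar q[s]\},$$
reading the minimum as $1$ if $\bar q[s]=0$. With probability $\omega_z\tilde q_z[s_n]/p[s_n]$, declare a *valid visit* to $z$ and set $v_n=1$.

If no valid visit is declared, set $v_n=0$ and declare a *void visit* to $z$ with probability $\omega_z(1-|\tilde q_z|)/\mu^+$. With the remaining probability there is no visit.

**Step 3 (update).** Suppose that this is the $N$th visit, valid or void, to $z$. The objects $F_m,\Delta_m,a_m$ below are kept separately for each $z$. Store $c_n$, and set $F_N=f_{c_n}$, $\Delta_N=F_N-F_{N-1}$ and $a_N=0$, where $F_0=0$. For $m=1,\dots,N$, update
$$a_m\leftarrow(1-\eta_{N-m+1})a_m+\eta_{N-m+1}v_n\Delta_m(s_n).$$
Then set
$$C_N=\sum_{m=1}^N\frac{a_m}{1+\theta\eta_{N-m+1}}-\frac L\theta,\qquad c_{n+1}(z)=\min\{1,\max\{c_n(z),C_N\}\}.$$
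Entries that were not visited are unchanged.

Step 3 evaluates old tables at the current state, so it needs only $\hat R(s_n,\cdot)$ and the rule is local. Given the quantities in Step 1, it takes $O(nD|\Lambda|)$ operations. Each increment $\Delta_m$ is averaged only over states drawn after it was determined. This is why the analysis needs no union bound over states or actions.

The probabilities in Step 2 are legitimate because
$$\sum_z\omega_z\tilde q_z=\min\{p,\bar q\},\qquad \sum_z\omega_z(1-|\tilde q_z|)=\mu^-\le\mu^+. \tag{3}$$
Let $\mathcal F_n$ be the history through epoch $n$, so that $c_n$ is $\mathcal F_{n-1}$-measurable. Given $\mathcal F_{n-1}$, the event $v_n=0$ has probability $\mu^+$. Hence $z$ is visited with probability $\omega_z$, and for every $\mathcal F_{n-1}$-measurable function $F$,
$$E[v_nF(s_n)\mid\mathcal F_{n-1},\ z\text{ is visited}]=\tilde q_zF. \tag{4}$$

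Write $u_n=u_{c_n}$, $f_n=f_{c_n}$ and $\chi_n=\chi_{c_n}(s_n,\lambda_n)\in[-1,1]$. By Step 1,
$$U(s_n)+G-\hat R(s_n,\lambda_n)-\gamma p(s_n,\lambda_n)U=2\epsilon\,(u_n(s_n)-\gamma\chi_n). \tag{5}$$
If epoch $n$ is a visit to $z$, define
$$\xi_n=\tilde q_zf_n-c_{n-1}(z)-(1-|\tilde q_z|)/b,$$
and otherwise let $\xi_n=0$. Always $\xi_n\le1$. By (3), $pf_n\le\mu^++\sum_z\omega_z\tilde q_zf_n$ and
$$E[\xi_n|\mathcal F_{n-1}]=\sum_z\omega_z\tilde q_zf_n-\chi_{n-1}-(1+1/b)\mu^-.$$
Therefore
$$E[f_n(s_n)-\chi_{n-1}-\xi_n\mid\mathcal F_{n-1}]\le\mu_b. \tag{6}$$

We call $G$ *safe* if there is a function $\psi:S\to[0,1]$ such that every $s$ has an action $\lambda$ with
$$U(s)+G-\hat R(s,\lambda)-\gamma p(s,\lambda)U\le2\epsilon\,(\psi(s)-\gamma p(s,\lambda)\psi). \tag{7}$$
For that action, $u_c(s)\le\psi(s)+\gamma(\chi_c(s,\lambda)-p(s,\lambda)\psi)$. If $c(z)\le q_z\psi$ for all $z$, then $\chi_c\le\bar q\psi-\mu^-\le p\psi$. So for safe $G$,
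$$u_c\le2\ \text{ for every table},\qquad u_c\le\psi\ \text{ if } c(z)\le q_z\psi\text{ for all }z. \tag{8}$$

**Lemma 3.1** *For each $n$, with probability at least $1-2Dne^{-L}$, the following hold for all $n'\le n$.*

*(a) If $G$ is safe, then $u_{n'}\le1$ on $S$.*

*(b) $\displaystyle\sum_{k=1}^{n'}\xi_k\le\frac{2Ln'}\theta+2D+2D\theta(b+1)\ln(1+n)$.*

**Proof:** For $1\le l\le r$, let $w_{r,l}=\eta_l\prod_{k=l+1}^r(1-\eta_k)$. These are the weights of Jin et al. [9], and they satisfy
$$\sum_{l=1}^rw_{r,l}=1,\qquad w_{r,l}\le\eta_r,\qquad \sum_{r\ge l}w_{r,l}\le1+1/b. \tag{9}$$
The first two follow by induction from $\eta_1=1$ and $\eta_{r-1}(1-\eta_r)\le\eta_r$. The third follows by summing the identity $bw_{r,l}=(b+r)w_{r,l}-(b+r+1)w_{r+1,l}$ over $r\ge l$.

*Concentration.* Fix $z$ and write $q=q_z$. Let $\tau_k$ be the epoch of the $k$th visit to $z$, and let $q^k\le q$ be the measure $\tilde q_z$ at that epoch. The tables are nondecreasing, so $\Delta_m\ge0$ and $\sum_m\Delta_m\le1$ pointwise.

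Fix also $N$. For $m\le k\le N$, define the deterministic numbers
$$W_{mk}=w_{N-m+1,k-m+1},\qquad h_{mk}=\frac{W_{mk}}{1+\theta\eta_{N-m+1}}.$$
Unrolling Step 3 gives
$$C_N=\sum_{k=1}^NZ_k-\frac L\theta,\qquad Z_k=v_{\tau_k}\sum_{m\le k}h_{mk}\Delta_m(s_{\tau_k}).$$
By convexity of the exponential,
$$e^{\pm\theta Z_k}\le1+v_{\tau_k}\sum_{m\le k}(e^{\pm\theta h_{mk}}-1)\Delta_m(s_{\tau_k}).$$
Condition on the history before an epoch and on the event that this epoch is the $k$th visit to $z$. Then $q^k$ and $\Delta_1,\dots,\Delta_k$ are determined. By (4) and $1+x\le e^x$, the factor
$$\exp\Big(\pm\theta Z_k-\sum_{m\le k}(e^{\pm\theta h_{mk}}-1)\,q^k\Delta_m\Big)$$
has conditional mean at most one. For either sign, the product of these factors over the visits $k\le N$ made so far is thus a nonnegative supermartingale. At epoch $n$ it exceeds $e^L$ with probability at most $e^{-L}$. We exclude these $2Dn$ events, one for each sign, each $z$ and each $N\le n$.

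Abbreviate $h=h_{mk}$, $W=W_{mk}$ and $\eta=\eta_{N-m+1}$, so that $W\le\eta$. Since $\theta h\le\theta W/(1+\theta W)\le\ln(1+\theta W)$, we have $e^{\theta h}-1\le\theta W$. Also
$$1-e^{-\theta h}\ge\frac{\theta h}{1+\theta h}=\frac{\theta W}{1+\theta\eta+\theta W}\ge\theta W(1-2\theta\eta).$$
Put $\bar C_N=\sum_{m\le k\le N}W_{mk}\,q^k\Delta_m$. Using $q^k\le q$ and $\sum_kW_{mk}=1$, we obtain, whenever $\tau_N\le n$,
$$\bar C_N-2\theta\sum_{m\le N}\eta_{N-m+1}\,q\Delta_m-\frac{2L}\theta\ \le\ C_N\ \le\ \bar C_N\ \le\ qF_N. \tag{10}$$

*Part (a).* Suppose that $c_k(z)\le q_z\psi$ for all $z$, as is true initially. Then $f_k\le\psi$ by (8). If epoch $k\le n$ is the $N$th visit to $z$, then (10) gives $C_N\le q_zf_k\le q_z\psi$. So $c_{k+1}$ has the same property, and (a) follows by induction and (8).

*Part (b).* Suppose that $z$ is visited $t$ times through epoch $n'$. Write $q^k=q-(q-q^k)$ in $\bar C_N$ and apply the first and third parts of (9). This gives
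$$\sum_{N\le t}\bar C_N\ge\sum_{N\le t}qF_N-\Big(1+\frac1b\Big)\sum_{k\le t}(q-q^k)F_k\ge\sum_{k\le t}\Big(q^kF_k-\frac{1-|q^k|}b\Big). \tag{11}$$
Let $c^{(N)}$ be the entry for $z$ after its $N$th visit, with $c^{(N)}=0$ for $N\le0$. Since $c^{(N)}\ge\min\{1,C_N\}$ and $\bar C_N\le1$, the lower bound in (10) also holds for $c^{(N)}$. Moreover $c_{\tau_N-1}(z)\ge c^{(N-2)}$, so
$$\sum_{N\le t}c_{\tau_N-1}(z)\ge\sum_{N\le t}c^{(N)}-2.$$
Combining this with (10), (11) and $\sum_mq\Delta_m\le1$, we get
$$\sum_{N\le t}\xi_{\tau_N}\le2+\frac{2Lt}\theta+2\theta\sum_{r\le t}\eta_r\le2+\frac{2Lt}\theta+2\theta(b+1)\ln(1+t).$$
Summing over $z$ proves (b). ∎

### 3.2 Discounted case

Let $H=1/(1-\gamma)$ and $\ell=1+\ln H$. We run the method with
$$G=(1-\gamma)\epsilon-\kappa,\qquad L=2\ell,\qquad \theta=\sqrt{\frac{2H}{(b+1)D}}.$$
If $D=0$, there is no table and the method is the greedy rule. Our main result is the following.

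**Theorem 3.1** *Assume (2). For any $(D,\mu)$-description and any $b\ge1$, the value $\hat V$ of this local rule satisfies*
$$|\hat V^*(x,i)-\hat V(x,i)|\le\frac{2\gamma\mu_b\epsilon+\kappa}{1-\gamma}+16\,\epsilon\,\ell\sqrt{\frac{bD}{1-\gamma}}\quad\text{for all }x\in X\text{ and }i\in I.$$

**Proof:** Since $\hat R\le R^*+\kappa$, every rule has $\hat V\le\hat V^*+\kappa H$. It remains to bound $\hat V^*-\hat V$.

Let $\psi=(U+\epsilon-\hat V^*)/(2\epsilon)$, which takes values in $[0,1]$. For an optimal action $\lambda$ at $s$, the right side of (7) equals
$$U(s)+(1-\gamma)\epsilon-R^*(s,\lambda)-\gamma p(s,\lambda)U.$$
As $R^*\le\hat R+\kappa$, the number $G$ is safe.

Multiply (5) by $\gamma^n$, take expectations and sum. The terms in $U$ telescope, leaving
$$U(s_0)+\epsilon-\kappa H-\hat V(s_0)=2\epsilon u_0(s_0)+2\epsilon\Sigma,\qquad \Sigma=\sum_{k\ge1}\gamma^kE[u_k(s_k)-\chi_{k-1}].$$
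By (8), $u_0\le\psi$. Hence
$$\hat V^*(s_0)-\hat V(s_0)\le\kappa H+2\epsilon\Sigma,$$
and it suffices to show that $\Sigma\le\gamma\mu_bH+8\ell\sqrt{bDH}$.

If $D=0$, then $u_k\le1$, $\chi_k=0$ and $\mu_b=1$, so this holds. If $D>H$, it follows from $u_k-\chi_{k-1}\le3$. Assume now that $1\le D\le H$, and let
$$\Sigma_n=\sum_{k=1}^nE[u_k(s_k)-\chi_{k-1}].$$
On the event of Lemma 3.1 we have $u_k\le f_k$. Outside it, $u_k\le f_k+1$ and $\xi_k\le1$. Thus (6) and the lemma give
$$\Sigma_n\le\mu_bn+\frac{2Ln}\theta+2D+2D\theta(b+1)\ln(1+n)+4Dn^2e^{-L}.$$
Now $\Sigma=\sum_{n\ge0}(1-\gamma)\gamma^n\Sigma_n$. Under these geometric weights, $n$ has mean $\gamma H=H-1$ and second moment at most $2H^2$. By Jensen's inequality,
$$\Sigma\le\gamma\mu_bH+\frac{4\ell H}\theta+2D\theta(b+1)(\ell-1)+(2+8e^{-2})D.$$
Both $4H/\theta$ and $2D\theta(b+1)$ equal $2\sqrt{2(b+1)DH}$, which is at least $4D$. Therefore
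$$\Sigma\le\gamma\mu_bH+4\ell\sqrt{2(b+1)DH}\le\gamma\mu_bH+8\ell\sqrt{bDH}.$$
∎

For $D=0$ this is Theorem 3.1 of [4]. For fixed $D$ and $\mu$, the choice $b=H^{1/3}$ gives the bound $(2\mu\epsilon+\kappa+o(1))H$ as $\gamma\to1$, uniformly in the sizes of the state and action spaces.

### 3.3 Average reward case

Now let $\gamma=1$, and suppose that a constant $\hat g$ and a function $\hat\zeta$ satisfy
$$\hat g+\hat\zeta(s)=\max_\lambda\{R^*(s,\lambda)+p(s,\lambda)\hat\zeta\}. \tag{12}$$
Theorem 3.2 of [4] bounds the average loss of the greedy rule by $2\epsilon+\kappa$. The new difficulty here is that the natural choice of $G$, namely $G^*=\hat g-\kappa$, is unknown. We search for it, using an observation $u_n(s_n)>1$ as evidence that $G$ is too large.

In this subsection $H$ is an integer horizon, $\ell=1+\ln H$, and $\mathrm{sp}(U)=\max U-\min U$.

**Theorem 3.2** *Assume (12), $\|R^*-\hat R\|\le\kappa$ and $\|\hat\zeta-U\|\le\epsilon$. Given $b\ge1$, a horizon $H$ and a $(D,\mu)$-description with $1\le D\le H$, there is a local rule, not using $\hat g$, such that from every initial state*
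$$\hat g-\frac1HE\sum_{n=0}^{H-1}\hat R(s_n,\lambda_n)\le2\mu_b\epsilon+\kappa+C(\epsilon+\kappa)\ell^{3/2}\sqrt{\frac{bD}H}+\frac{\mathrm{sp}(U)}H,$$
*where $C$ is a universal constant.*

**Proof:** Every $G\le G^*$ is safe, with $\psi=(U+\epsilon-\hat\zeta)/(2\epsilon)$. Set
$$\rho=4\epsilon+2\kappa,\quad L=3\ell,\quad\theta=\sqrt{H/(bD\ell)},\quad B=\lceil4+2D+2D\theta(b+1)\ln H\rceil .$$
Then $B\le11\sqrt{bDH\ell}$. The rule keeps a step $\sigma$, initially $1$, and a ceiling $\bar G$, initially
$$\max_\lambda\{\hat R(s_0,\lambda)+p(s_0,\lambda)U\}-U(s_0)+2\epsilon.$$
By (12), the gap $\Gamma=(\bar G-G^*)/\rho$ starts in $[0,1]$.

Time is divided into runs. Each run restarts the correction method with $G=\bar G-\rho\sigma$. It *fails* and ends after the first epoch with $u_n(s_n)>1$, and we then set $\bar G\leftarrow G$ and $\sigma\leftarrow\min\{1,2\sigma\}$. If it completes $B/\sigma+1$ epochs without failing, it *succeeds* and ends, and we set $\sigma\leftarrow\sigma/2$.

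Apply Lemma 3.1 with $n=H-1$, conditionally at the start of each run. Its conclusions hold throughout all runs on an event $\mathcal E$ of probability at least $1-2DH^2e^{-L}$. On $\mathcal E$, a failure implies $G>G^*$, that is, $\sigma<\Gamma$. Hence $\Gamma$ stays in $[0,1]$, and each failure doubles $\sigma$.

Define
$$Y_n=U(s_n)+G^*-\hat R(s_n,\lambda_n)-p(s_n,\lambda_n)U.$$
For a given table, the action does not depend on $G$. So (5) and (8), applied with $G^*$, give $Y_n\le6\epsilon$.

Let $M_n=0$ at the first epoch of a run, and let $M_n=f_n(s_n)-\chi_{n-1}-\xi_n-\mu_b$ otherwise. Whether epoch $n$ starts a run is determined by $\mathcal F_{n-1}$, so $EM_n\le0$ by (6). Also $Y_n-2\epsilon M_n\le2\epsilon(5+\mu_b)$ always.

Consider, on $\mathcal E$, a run of $t+1$ epochs. At all but its last epoch, (5) gives
$$Y_n\le2\epsilon(f_n(s_n)-\chi_n)+\rho(\sigma-\Gamma).$$
Bound the last $Y_n$ by $6\epsilon$, shift the index of $f_n(s_n)$ by one at a cost of at most $2\epsilon$, and use Lemma 3.1(b). Since $2\epsilon\le\rho$,
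$$\sum_{\text{run}}(Y_n-2\epsilon M_n)\le2\epsilon t\Big(\mu_b+\frac{2L}\theta\Big)+\rho\,[B+t(\sigma-\Gamma)].$$
The bracket equals $B(2-\Gamma/\sigma)$ for a success. It is at most $B$ for a failure and at most $2B$ for a final unfinished run. Since $\sigma$ starts at $1$ and never exceeds $1$, failures do not outnumber successes. The brackets therefore total at most
$$2B+B\sum_{\text{successes}}(3-\Gamma/\sigma).$$

Between two successes with the same step $\sigma$ there is a failure with step $\sigma/2$, which lowers $\Gamma$ by $\sigma/2$. So for each $\sigma$, at most six successes have $\Gamma<3\sigma$. A success requires $B/\sigma\le H$, so at most $\log_2H$ values of $\sigma$ occur in the sum. The total is thus at most $B(2+18\log_2H)\le26B\ell$. Taking expectations,
$$E\sum_{n<H}Y_n\le2\epsilon\mu_bH+\frac{4\epsilon LH}\theta+26\rho B\ell+20\epsilon DH^3e^{-L}.$$
The last three terms sum to at most $C(\epsilon+\kappa)\ell^{3/2}\sqrt{bDH}$. The left side equals
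$$H(\hat g-\kappa)-E\sum_{n<H}\hat R(s_n,\lambda_n)+U(s_0)-EU(s_H),$$
which gives the result. ∎

### 3.4 Lower bounds

We return to the discounted case, with $H=1/(1-\gamma)$, and show that both terms of Theorem 3.1 are needed.

**Theorem 3.3** *Fix $\gamma,\epsilon,\kappa$, the number $K=|\Lambda|\ge2$, and a local rule.*

*(a) For every $|I|$, there are an MMDP satisfying (2), with $\delta'$ independent of $x$, and a state $s$ such that, for $D=|I||\Lambda|$,*
$$\hat V^*(s)-\hat V(s)\ge\kappa H+\frac{\gamma\epsilon}{14}\min\{H,\sqrt{DH}\}.$$

*(b) For every $\mu\in[0,1]$ and $\vartheta<1-1/K$, there are an MMDP satisfying (2), with a $(1,\mu)$-description in which $\bar q\le p$, and a state $s$ such that*
$$\hat V^*(s)-\hat V(s)\ge(2\gamma\vartheta\mu\epsilon+\kappa)H.$$

**Proof:** In both parts we take $T=1$, a single lower level action, and $R^*=\hat R+\kappa$. Some fast states are *marked*. The reward $\hat R(x,i,\lambda)$ is $2\epsilon$ if $x$ is marked and $0$ otherwise. We draw the marks at random, keeping $p$ and $U$ fixed, and bound the expected loss. Let $[M]=\{1,\dots,M\}$, where $M$ is large.

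(a) Let $\beta_0=\min\{1,\sqrt{D/H}\}$. Choose a rational $\beta\in[\beta_0/7,\beta_0/6]$, and take $M$ such that $M/2$ and $\beta M$ are integers. Let $X=\{o\}\cup(I\times\Lambda\times[M])$. Let $P^u$ be uniform on $I$, and let $\delta'(x,i,\lambda)$ be uniform on the block $\{i\}\times\{\lambda\}\times[M]$.

Draw independent uniform actions $\lambda^*(i)$, $i\in I$. In block $(i,\lambda)$, mark a uniformly random subset of relative size $1/2+\beta$ if $\lambda=\lambda^*(i)$, and $1/2$ otherwise. The state $o$ is unmarked. Then
$$\hat V^*(x,i)=2\epsilon\mathbf 1\{x\text{ marked}\}+\kappa H+\gamma\epsilon(1+2\beta)H,$$
so the constant $U=\epsilon+\kappa H+\gamma\epsilon(1+2\beta)H$ satisfies (2). Starting from $o$ and a uniform $i_0$, the expected loss is
$$\kappa H+2\epsilon\beta\sum_{n\ge0}\gamma^{n+1}P(\lambda_n\ne\lambda^*(i_n)). \tag{13}$$

Compare this with the process in which each observed mark is a fresh coin with the nominal bias of its block. The rule is extended arbitrarily to inconsistent histories. At epoch $k<M$, a state is repeated with probability at most $k/M$, and a new state's probability of being marked is within $k/(M-k)$ of the nominal one. Over any fixed number of epochs, the total variation distance between the two processes therefore tends to zero as $M\to\infty$, uniformly over rules. Because of discounting, (13) changes by $o(1)$, and we may use fresh coins.

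We now use the change of measure of Auer et al. [1]. Let $\lambda_n(i)$ be the action the rule would take at epoch $n$ if $i_n=i$. Fix $i$ and condition on $\lambda^*(j)$ for $j\ne i$. Let $P_\lambda$ be the law of the observations when $\lambda^*(i)=\lambda$, and $P_0$ their law when all blocks of $i$ have bias $1/2$. Let $N_\lambda$ count the uses of $(i,\lambda)$ before epoch $n$, so that $\sum_\lambda E_0N_\lambda=n/|I|$. The chain rule gives
$$\mathrm{KL}(P_0\|P_\lambda)=-\tfrac12\ln(1-4\beta^2)\,E_0N_\lambda\le4\beta^2E_0N_\lambda.$$
By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_\lambda P_\lambda(\lambda_n(i)=\lambda)\le\frac1K+\frac1K\sum_\lambda\beta\sqrt{2E_0N_\lambda}\le\frac12+\beta\sqrt{2n/D}.$$
The state $i_n$ is independent of $\lambda^*$ and of the other observations so far, so the same bound holds for $P(\lambda_n=\lambda^*(i_n))$. By Jensen's inequality again, the second term of (13) is at least
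$$2\gamma\epsilon\beta H\Big(\frac12-\beta\sqrt{2H/D}\Big)\ge\frac27\Big(\frac12-\frac{\sqrt2}6\Big)\gamma\epsilon\beta_0H>\frac{\gamma\epsilon\beta_0H}{14}.$$
The strict inequality absorbs the $o(1)$ term.

(b) Let $|I|=1$ and $X=[M]\times(\{o\}\cup([M]\times\Lambda))$. From a state with first coordinate $l$, action $\lambda$ leads to a state whose first coordinate is uniform. Independently, its second coordinate is $(l,\lambda)$ with probability $\mu$ and $o$ otherwise. The uniform law on $[M]\times\{o\}$, with weight $1-\mu$, is the required description.

Draw independent uniform actions $\lambda^*(l)$, $l\in[M]$. Mark the states whose second coordinate has the form $(l,\lambda^*(l))$. As before, $U=\epsilon+\kappa H+2\gamma\mu\epsilon H$ satisfies (2).

Start with second coordinate $o$, and let $l_n$ be the first coordinate at epoch $n$. The rewards seen through epoch $n$ involve only $\lambda^*(l_0),\dots,\lambda^*(l_{n-1})$. Hence $P(\lambda_n=\lambda^*(l_n))\le1/K+n/M$, and the expected loss is
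$$\kappa H+2\mu\epsilon\sum_{n\ge0}\gamma^{n+1}P(\lambda_n\ne\lambda^*(l_n))\ge\kappa H+2\gamma\mu\epsilon H\Big(1-\frac1K-\frac HM\Big).$$
Taking $M$ large finishes the proof. ∎

Let $\gamma\ge1/2$, $D\ge2$ and $\mu\le1$. Let $\mathcal L$ be the best worst-case loss of a local rule over all MMDPs that satisfy (2) and come with a $(D,\mu)$-description. Theorems 3.1 and 3.3 give universal constants $C_1,C_2>0$ such that
$$C_1\epsilon\min\{H,\ \mu H+\sqrt{DH}\}\le\mathcal L-\kappa H\le C_2\epsilon\min\{H,\ \mu H+\ell\sqrt{DH}\}.$$
They also give the exact limit $(1-\gamma)\mathcal L\to2\mu\epsilon+\kappa$ as $\gamma\to1$. Part (b) with $\mu=1$ and large $K$ shows that no local rule improves (1) over all MMDPs, so some structure is necessary.

## 4 Related Works

The bound (1) is closely related to that of Singh and Yee [16]. Smaller losses are known when several Bellman backups are allowed. These include the periodic policies of Scherrer and Lesner [15], the anchored iteration of Lee and Ryu [11], and the stationary policy extraction of Chen, Lu and Zhang [5]. Wang and Jiang [17] bound the loss caused by freezing the slow state in fast-slow MDPs. All of these methods use rewards away from the trajectory, so they are not local.

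The closest local method is real-time dynamic programming, due to Barto, Bradtke and Singh [2]. Efroni, Ghavamzadeh and Mannor [7] analyze it in episodic problems, also with approximate abstractions. We take from it the idea of acting greedily on an optimistic function that is lowered along the trajectory. Its corrections are attached to states or groups of states with similar values. Ours are attached to laws, whose supports may contain states with unrelated values.

Regret bounds in reinforcement learning are also related, although there the transition law is unknown. Over $n$ steps of an average reward problem, optimistic Q-learning has a regret bound of order $n^{2/3}$ [18]. Tabular bounds of order $\sqrt n$ [3] grow polynomially with the number of states, which here is $|X||I|$. For linear MDPs of dimension $D$, Hong et al. [8] obtain order $\sqrt{D^3n}$. Dong, Van Roy and Zhou [6] allow approximate aggregation in episodic problems, with factors polynomial in the episode length. We know of no earlier bound for our problem that has the rate $\sqrt{DH}$, no dependence on the numbers of states and actions, and the sharp coefficient of $\mu$.

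Several tools are borrowed. Step 2 is a variant of Nummelin's splitting [14]. The step sizes and (9) come from [9]. The factor $1/(1+\theta\eta)$ follows implicit exploration as analyzed by Neu [13]. Estimating increments of value iterates from fresh samples is used with a generative model in [10] and [5], and Ménard et al. [12] evaluate past value functions at new samples. Our contribution is to give every increment its own running average and to prove, in Lemma 3.1, that their sum tracks an adaptively increasing function along one trajectory even when some samples are void.

## 5 Example Problems

### 5.1 Ergodic lower level

Assumption 3.1 of [4] requires a number $0<\nu<1$ such that the lower level transition law satisfies
$$\sum_y|P^l(y|x,a,i,\lambda)-P^l(y|x',a',i,\lambda)|\le2\nu\quad\text{for all }x,x',a,a',i,\lambda.$$

**Corollary 5.1** *Assume this condition and (2). Let $\delta'(x,i,\lambda)$ be the law reached from $x$ after $T$ steps of a fixed Markov lower level policy, such as the rolling horizon policy of [4]. Then a local rule achieves*
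$$\|\hat V^*-\hat V\|\le\frac{6\gamma\nu^T\epsilon+\kappa}{1-\gamma}+16\epsilon\Big(1+\ln\frac1{1-\gamma}\Big)\sqrt{\frac{|I||\Lambda|}{1-\gamma}}.$$

**Proof:** Each fast step contracts total variation distance by the factor $\nu$. Fix $x_0\in X$ and use the reference laws $q_{(i,\lambda)}=p((x_0,i),\lambda)$. At $((x,i),\lambda)$, put weight one on $q_{(i,\lambda)}$. Then $\mu^+=\mu^-\le\nu^T$, so $\mu_1\le3\nu^T$. Apply Theorem 3.1 with $b=1$. ∎

Once $T\ge\ln H/(2\ln(1/\nu))$, the total cost of the error $\epsilon$ is $O(\epsilon\ell\sqrt{|I||\Lambda|H})$. No ergodicity is required of the upper level.

### 5.2 Policy dependent initialization

The proof of Theorem 3.1 uses only the optimality equation and the finiteness of the spaces. It therefore also applies to the original MMDP of [4], with composite actions $(\lambda,\pi^l)$, reward $R^u$ and optimal value $V^*$, provided that (2) holds for $R^u$ and $V^*$.

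For example, suppose that the last fast state of an epoch selects one of $J$ restart laws for the next epoch. Each transition law is then a mixture of the $J|I|$ products of a restart law and a point mass on $I$. The loss is at most $\kappa H+16\epsilon\ell\sqrt{J|I|H}$. The number of lower level policies, which is exponential in $T|X|$, does not enter.

### 5.3 A problem that requires memory

Let $|X|=1$ and $\kappa=0$. From a central slow state with reward $0$, two actions lead to two different states, and both of these return to the center. One of the two pays $2\epsilon$ and the other pays $0$. The optimal value at the center is $v=2\gamma\epsilon/(1-\gamma^2)$. Setting $U=v$ at the center and $U=\epsilon+\gamma v$ elsewhere satisfies (2), whichever state pays.

A stationary rule that sees only the current state's rewards behaves identically at the center in both cases. In one of them it loses at least $v/2\ge\gamma\epsilon H/2$, although $D=3$ and $\mu=0$. Theorem 3.1 therefore cannot be obtained by a sharper analysis of the greedy rule.

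## 6 Concluding Remarks

We showed that a rule with memory need not pay for a value function error at every epoch, even if it sees rewards only along its own trajectory. Apart from the reward error, the loss that stays linear in the horizon is proportional to the distance of the transition laws from the reference family. The remainder grows like the square root of the horizon, up to a logarithm.

We do not know whether that logarithm is necessary. The rule also stores its past tables, and a version with much smaller memory would be useful. Finally, it is open whether the same bound can be reached when the reference laws must be chosen on-line.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, vol. 32, pp. 48–77, 2002.

[2] A. G. Barto, S. J. Bradtke, and S. P. Singh, "Learning to act using real-time dynamic programming," *Artificial Intelligence*, vol. 72, pp. 81–138, 1995.

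[3] V. Boone and Z. Zhang, "Achieving tractable minimax optimal regret in average reward MDPs," in *Proc. NeurIPS*, 2024.

[4] H. S. Chang, P. Fard, S. I. Marcus, and M. Shayman, "Multi-time scale Markov decision processes," TR 2002-6, Institute for Systems Research, Univ. of Maryland, 2002.

[5] Z. Chen, C. Lu, and Z. Zhang, "Optimal model-free sample complexity for time-homogeneous MDPs," arXiv:2612.20059, 2026.

[6] S. Dong, B. Van Roy, and Z. Zhou, "Provably efficient reinforcement learning with aggregated states," arXiv:1912.06366, 2019.

[7] Y. Efroni, M. Ghavamzadeh, and S. Mannor, "Online planning with lookahead policies," in *Proc. NeurIPS*, 2020.

[8] K. Hong, W. Chae, Y. Zhang, D. Lee, and A. Tewari, "Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs," in *Proc. AISTATS*, 2025.

[9] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan, "Is Q-learning provably efficient?," in *Proc. NeurIPS*, 2018.

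[10] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Truncated variance reduced value iteration," in *Proc. NeurIPS*, 2024.

[11] J. Lee and E. K. Ryu, "Accelerating value iteration with anchoring," in *Proc. NeurIPS*, 2023.

[12] P. Ménard, O. D. Domingues, X. Shang, and M. Valko, "UCB momentum Q-learning: correcting the bias without forgetting," in *Proc. ICML*, 2021.

[13] G. Neu, "Explore no more: improved high-probability regret bounds for non-stochastic bandits," in *Proc. NIPS*, 2015.

[14] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 43, pp. 309–318, 1978.

[15] B. Scherrer and B. Lesner, "On the use of non-stationary policies for stationary infinite-horizon Markov decision processes," in *Proc. NIPS*, 2012.

[16] S. Singh and R. Yee, "An upper bound on the loss from approximate optimal-value functions," *Machine Learning*, vol. 16, pp. 227–233, 1994.

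[17] Y. Wang and D. R. Jiang, "Faster reinforcement learning by freezing slow states," arXiv:2301.00922, 2023.

[18] C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, and R. Jain, "Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes," in *Proc. ICML*, 2020.
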